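# Minimax Regret to Second Order from Bayes Risk Curvature Relative to Log Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A smooth strictly proper loss is mixable exactly when its Bayes risk is no more curved than some multiple of the entropy. We show that a quantitative form of this comparison determines the minimax regret itself, even for losses that are not mixable, smooth, proper or bounded. With $T$ rounds and $N$ experts, the resulting formula is correct within a factor $1+C/\sqrt{\min\{T,\ln N\}}$. The constant $C$ depends neither on the loss nor on the number of outcomes, and the order of this error is optimal. When $\ln N$ is proportional to $T$, we also find the exact second-order term of the minimax regret for each loss.

## 1. Introduction

In *prediction with expert advice*, a learner repeatedly sees the forecasts of $N$ experts, issues its own, and is charged by a *loss function* once the outcome is known. Its *regret* after $T$ rounds is the amount by which it trails the best expert. A basic question is how the smallest regret that can be guaranteed depends on the loss.

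For an $\eta$-*mixable* loss, the aggregating algorithm keeps the regret below $(\ln N)/\eta$ (Vovk, 1998). Van Erven, Reid and Williamson (2012) proved that a strictly proper loss, continuous on the simplex and continuously differentiable inside it, is $\eta$-mixable if and only if $\eta\underline L-\underline L_{\log}$ is convex. Here $\underline L$ is its Bayes risk and $\underline L_{\log}$ is that of log loss. Mhammedi and Williamson (2018) extended the criterion to general losses with twice differentiable Bayes risk, and Cabrera Pacheco and Williamson (2023) gave it a geometric form. These criteria do not say how large the regret is when convexity fails, or when the horizon is too short for $(\ln N)/\eta$ to be reached.

We answer both questions by measuring how far convexity fails. This gives a formula for the minimax regret with a relative error that is uniform over losses (Theorem 9) and of the best possible order (Theorem 12). For exponentially many experts we identify the next term as well (Theorem 11). The mixability criterion reappears in Section 4.1, and Section 6 compares our results with earlier regret bounds.

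## 2. Setting

The outcomes form the set $[n]=\{1,\dots,n\}$, and a loss is a map $\ell:\mathcal V\to[0,\infty]^n$ on a set of predictions. A *merging strategy* chooses the learner's prediction from the past outcomes and the past and current advice. Write $\mathrm{Loss}$ for the learner's total loss and $\mathrm{Loss}^*$ for that of the best expert. The *minimax regret* $R(T,N)$ is the infimum of the numbers $R$ for which some strategy guarantees $\mathrm{Loss}\le\mathrm{Loss}^*+R$ after $T$ rounds with $N$ experts.

The probability simplex is $\Delta^n$, and $H=\underline L_{\log}$ is the entropy. We write $x_\pm=\max\{\pm x,0\}$ and set $0\cdot\infty=0$. A scalar added to a vector is added to each coordinate. Except in Section 4.5, all constants hidden by $O(\cdot)$ are absolute.

## 3. Losses and Experiments

The *Bayes risk* and the *superprediction set* of $\ell$ are
$$\underline L(p)=\inf_{v}p\cdot\ell(v),\qquad S_\ell=\{x\in[0,\infty]^n:x\ge\ell(v)\text{ for some }v\}.$$
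The loss is *proper* if $\mathcal V=\Delta^n$ and $\underline L(p)=p\cdot\ell(p)$ for all $p$. The set $S_\ell$ is contained in
$$\Gamma=\{x\in[0,\infty]^n:p\cdot x\ge\underline L(p)\text{ for all }p\in\Delta^n\}.$$

### 3.1 First Properties

**Condition B** *The set $S_\ell$ is convex, and $\underline L$ is finite and continuous on $\Delta^n$.*

Convexity can always be arranged, without changing $\underline L$, by allowing randomised predictions and charging their expected loss. Strict properness forces $\underline L$ to be finite, so the next lemma shows that Condition B is weaker than Condition A of van Erven et al. (2012).

**Lemma 1** *(i) Condition B holds for finite-valued losses with convex $S_\ell$. It also holds for continuous proper losses with finite $\underline L$, and for these $S_\ell=\Gamma$.*

*(ii) Under Condition B, for every $x\in\Gamma$ and $\epsilon>0$ there is a finite vector $\ell(v)\le x+\epsilon$.*

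**Proof** (i) In both cases $\underline L$ is an infimum of finite linear functions. For a proper loss, use $\ell(q)$ with $q$ interior and let $q\to p$. Thus $\underline L$ is upper semicontinuous. A finite concave function on a simplex is also lower semicontinuous (Rockafellar, 1970, Theorem 10.2).

For a continuous proper loss and $x\in\Gamma$, consider the closed sets $F_y=\{p:\ell_y(p)\le x_y\}$. Since $p\cdot\ell(p)\le p\cdot x$, each $p$ lies in some $F_y$ with $p_y>0$. The Knaster–Kuratowski–Mazurkiewicz lemma gives a point common to all $F_y$, so $x\in S_\ell$. (Compare Chernov et al., 2010.)

(ii) The open sets $\{p:p\cdot\min(x,j)+\epsilon/2>\underline L(p)\}$ increase with $j$ and cover $\Delta^n$, so one of them equals $\Delta^n$. Let $x'=\min(x,j)+\epsilon/2$ for that $j$. If $x'$ lay outside the closure of $S_\ell\cap\mathbb R^n$, some $p\in\Delta^n$ would strictly separate it from that set. Losses are nonnegative, so $p$ could be moved slightly into the interior. This would give $p\cdot x'<\underline L(p)$, a contradiction. Hence $x'+\epsilon/2\in S_\ell$. ■

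We assume Condition B from now on. By (ii), $R(T,N)$ is unchanged if predictions range over $\Gamma$, or over its finite vectors. We therefore identify predictions with elements of $\Gamma$.

Each $q\in\Delta^n$ has a *Bayes prediction* $x^q\in\Gamma$ with $q\cdot x^q=\underline L(q)$. To obtain it, take a supporting linear function of $\underline L$ at $q$ on the smallest face containing $q$, and set the other coordinates to $\infty$. The same construction shows that every continuous concave $\underline L\ge0$ is the Bayes risk of a loss satisfying Condition B, namely the identity map on $\Gamma$.

**Lemma 2** *$R$ is nonnegative and nondecreasing in each argument, and*
$$R(jT,N)\le jR(T,N),\qquad R(T,N^j)\le jR(T,N).$$

**Proof** The adversary can duplicate experts. It can also append a round in which the outcome is $1$ and all experts give the Bayes prediction for that outcome. This proves monotonicity and nonnegativity. For the first inequality, restart a strategy every $T$ rounds. For the second, run a copy of it at each internal node of an $N$-ary tree of depth $j$. ■

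### 3.2 Measuring Relative Curvature

An *experiment* is a finite family $q_a\in\Delta^n$ with positive weights $w_a$ summing to one. Its mean is $p=\sum_aw_aq_a$. It defines the joint law $w_aq_a(y)$ of a signal $a$ and an outcome $y$, with information density $\iota(a,y)=\ln(q_a(y)/p_y)$. Its *value* (DeGroot, 1962) and its *information* are the Jensen gaps
$$J_L=\underline L(p)-\sum_aw_a\underline L(q_a),\qquad J_H=H(p)-\sum_aw_aH(q_a)=\mathbb E\,\iota .$$

For $\lambda\ge0$, let $\delta_p(\lambda)$ be the maximum of $J_L-\lambda J_H$ over experiments with mean $p$, and let
$$\delta(\lambda)=\max_p\delta_p(\lambda).$$
By Carathéodory's theorem $n+1$ signals suffice, so both maxima exist by compactness. Experiments attaining $\delta(\lambda)$ are called *$\lambda$-extremal*. The function $\delta$ is nonnegative, continuous, convex and nonincreasing. It vanishes at $\lambda$ exactly when $\underline L-\lambda H$ is convex.

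For $r>0$ define
$$V(r)=\min_{\lambda\ge0}\{\lambda r+\delta(\lambda)\}.\tag{1}$$
The minimisers form an interval $[\lambda_-,\lambda_+]$. The function $V$ is concave, nondecreasing and at most $\delta(0)$. Its right and left derivatives at $r$ are $\lambda_-$ and $\lambda_+$.

**Lemma 3** *Let $\lambda$ attain (1). For $\lambda'>\lambda$, every $\lambda'$-extremal experiment has $J_H\le r$. There is a random choice between two $\lambda$-extremal experiments with $\mathbb EJ_H\le r$, and with equality if $\lambda>0$. Consequently, $V(r)$ is the largest $\mathbb EJ_L$ among random experiments with $\mathbb EJ_H\le r$.*

**Proof** Any $\lambda'$-extremal experiment satisfies
$$(\lambda'-\lambda)J_H\le\delta(\lambda)-\delta(\lambda')\le(\lambda'-\lambda)r.$$
So $J_H\le r$ if $\lambda'>\lambda$, and $J_H\ge r$ if $\lambda'<\lambda$. Take limits of such experiments, with $n+1$ signals, as $\lambda'\to\lambda$ from each available side, and randomise between the limits. The result has $\mathbb EJ_L=\lambda r+\delta(\lambda)$. By the definition of $\delta$, this cannot be exceeded when $\mathbb EJ_H\le r$. ■

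## 4. Minimax Regret

We will show that $R(T,N)$ is close to $TV(\ln N/T)$. The upper bound is short, and most of the work goes into a lower bound that is uniform in the loss.

### 4.1 The Upper Bound and Mixability

For $\lambda>0$, the *mix loss* of predictions $x^i$ with weights $w_i$ is the vector $g_y=-\lambda\ln\sum_iw_ie^{-x^i_y/\lambda}$. The loss is $(1/\lambda)$-mixable if $S_\ell$ is closed under this operation. The next lemma bounds what de Rooij et al. (2014) call the mixability gap.

**Lemma 4** *Every mix loss $g$ satisfies $g+\delta(\lambda)\in\Gamma$. Hence $R(T,N)\le TV(\ln N/T)$ for $N\ge2$.*

**Proof** Fix $p$ with $p\cdot g<\infty$. Draw $y\sim p$, and then draw a signal $i$ with probability $P(i\mid y)=w_ie^{(g_y-x^i_y)/\lambda}$. The resulting experiment satisfies
$$J_L\ge\underline L(p)-\mathbb Ex^i_y,\qquad \lambda J_H\le\lambda\,\mathbb E\ln\frac{P(i\mid y)}{w_i}=p\cdot g-\mathbb Ex^i_y.$$
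Therefore $\underline L(p)-p\cdot g\le\delta(\lambda)$.

Now predict $g+\delta(\lambda)$ in each round, using exponential weights with rate $1/\lambda$. The mix losses telescope to at most $\mathrm{Loss}^*+\lambda\ln N$. Optimising over $\lambda$ finishes the proof. ■

Along an optimal experiment, every loss is a shifted log loss. The following lemma is a form of Csiszár's (1974) optimality conditions in rate-distortion theory, which No and Weissman (2017) interpret in this way.

**Lemma 5** *Let $\lambda>0$ and let $p$ have support $F$. There is a $g\in\mathbb R^F$ with*
$$p\cdot g=\underline L(p)-\delta_p(\lambda),\qquad \sum_{y\in F}p_ye^{(g_y-x_y)/\lambda}\le1\quad\text{for all }x\in\Gamma.\tag{2}$$
*For any such $g$ and any experiment attaining $\delta_p(\lambda)$,*
$$x^{q_a}_y=g_y-\lambda\iota(a,y)\qquad(y\in F).\tag{3}$$
*Thus $g$, extended by $\infty$ off $F$, is the mix loss of the $x^{q_a}$. In particular, $g\ge0$.*

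**Proof** Support the convex envelope of $\underline L-\lambda H$ at $p$, on the face given by $F$. This gives a vector $u$ with $u\cdot q+\lambda H(q)\le\underline L(q)$ on that face and $u\cdot p+\lambda H(p)=\underline L(p)-\delta_p(\lambda)$. Put $g_y=u_y-\lambda\ln p_y$. If the sum in (2) equals $s>0$, let $q_y=e^{(u_y-x_y)/\lambda}/s$. Then
$$\underline L(q)\le q\cdot x=u\cdot q+\lambda H(q)-\lambda\ln s,$$
so $s\le1$.

Under the joint law of the experiment, (2) shows that $\xi=(g_y-x^{q_a}_y)/\lambda-\iota(a,y)$ has $\mathbb E\xi=0$ and $\mathbb Ee^\xi\le1$. Hence $\xi=0$ almost surely. Where $q_a(y)=0$, both sides of (3) are infinite. ■

The criterion of van Erven et al. (2012) follows, because their losses have $S_\ell=\Gamma$. If $\delta(1/\eta)=0$, Lemma 4 gives $\eta$-mixability. Conversely, $\eta$-mixability puts the vector $g$ of Lemma 5 in $\Gamma$, which forces $\delta_p(1/\eta)=0$ for all $p$.

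### 4.2 Experts from a Random Code

Our adversaries work in two phases. A random *type* $\tau$ specifies distributions $p_1,\dots,p_{T_1}$, from which the first $T_1$ outcomes are drawn independently. Let $\omega$ consist of $\tau$ and these outcomes.

A *plan* $c$ specifies a prediction for each of these rounds. For each type, fix a *benchmark* plan whose risk in round $t$ is $\underline L(p_t)$. Let $G(c,\omega)$ be the loss of the benchmark minus that of $c$. Types and plans range over finite sets.

The next lemma lets the adversary pick a plan after seeing $\omega$, at the price of using up some of the experts. It relies on rejection sampling, as in Harsha et al. (2010).

**Lemma 6** *Let $k\ge1$ be an integer and $\kappa>0$. Let $P(c\mid\omega)$ and $Q(c\mid\tau)$ be subprobabilities. Suppose that, wherever $P>0$, the gain $G$ is finite and*
$$P(c\mid\omega)\le e^{W(c,\omega)}Q(c\mid\tau),\qquad W(c,\omega)\le k\kappa .$$
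*Write $P$ also for the joint measure of $(c,\omega)$. If $N\ge9k^3e^{k\kappa}$, there is a measure $P'\le P$, with $P-P'$ of mass at most $1/k$, such that*
$$R(T_1+T_2,N)\ge\int\Big[G+R\big(T_2,\lceil e^{k\kappa-W_+-\kappa}\rceil\big)\Big]\,dP'.$$

**Proof** Give any missing mass of $Q$ to the benchmark. For each $i=0,\dots,k$, draw a list of $\lceil k^2e^{i\kappa}\rceil$ independent plans from $Q(\cdot\mid\tau)$, and assign $\lceil e^{(k-i)\kappa}\rceil$ experts to each plan. One further expert follows the benchmark. This uses at most $N$ experts. Given $\tau$, the outcomes are independent of the lists, so the learner's expected loss in the first phase is at least the benchmark's.

Call $\lceil W_+/\kappa\rceil$ the class of $(c,\omega)$, and let $P_i$ be the mass of class $i$ under $P(\cdot\mid\omega)$. After the first phase, choose list $i$ with probability $P_i$. Scan it, accepting a plan of class $i$ with probability $P(c\mid\omega)/(e^{i\kappa}Q(c\mid\tau))\le1$ and rejecting all other plans. Select the first accepted plan.

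Given $\omega$, each trial succeeds with probability $P_ie^{-i\kappa}$, and an accepted plan has the law $P(\cdot\mid\omega)$ conditioned on class $i$. So the law $P'$ of the selected pair is dominated by $P$, and the mass lost is at most
$$\mathbb E\sum_iP_ie^{-k^2P_i}\le\frac{k+1}{ek^2}\le\frac1k.$$
If no plan is selected, use the benchmark, which has $G=0$.

The $N'$ experts assigned to the chosen plan are tied. Let all other experts imitate one of them from now on. In the second phase the adversary can then force a further regret arbitrarily close to $R(T_2,N')\ge0$. Taking expectations proves the claim. ■

### 4.3 Using Too Little or Too Much Information

Fix $\lambda>0$, an integer $h\ge1$, and a random choice between two $\lambda$-extremal experiments. A *block* of $h$ rounds is generated by drawing the experiment, which is its type, and then $h$ independent pairs $(a,y)$. The signals form its *word*.

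Let $Z$ be the sum of $\iota(a,y)$ over the block. It takes finitely many values, and $\mathbb Ee^{-Z}\le1$. Put $\zeta=\mathbb EZ$ and fix $\kappa\ge\max\{1,\zeta\}$.

By Lemmas 4 and 5, the prediction $g+\delta(\lambda)$ can serve as the benchmark. An expert who *follows the word* predicts $x^{q_a}$ in each round. By (3), its gain over the block is
$$\lambda Z+D,\qquad D=h\delta(\lambda).\tag{4}$$

The difficulty is that $Z/\kappa$ can have arbitrarily large variance, so the information used may be far from its mean. Define
$$\pi_j=\Pr(2^j\kappa<Z\le2^{j+1}\kappa)\qquad(j\ge0).$$
Let $J$ be the largest $j\ge1$ with $\pi_j\ge8^{-j}$, or $J=0$ if there is none, and put $K=2^J$. Large $K$ permits large fluctuations. However, it also lets the adversary turn unused experts into regret quickly, and the two effects will cancel.

**Lemma 7** *For integers $l\ge1$ and $N'\ge e^s$, where $s\ge0$,*
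$$R(lh,N')\ge\lambda\Big(s-\frac{s^2}{lK\kappa}-O(l\kappa)\Big).$$

**Proof** Since $R\ge0$, we may assume $K>1$ and $0<s\le lK\kappa$. Fix a type under which $\Pr(Z>K\kappa)\ge K^{-3}$, and use it for $l$ blocks. Let $j=\lfloor lK\kappa/s\rfloor$ and $M=\lfloor e^{js}\rfloor$.

Draw the outcomes independently from $p$. Let $M$ experts follow signals drawn from $w$, independently of everything else, and let $Z^{(i)}$ be the total information density of expert $i$. We argue as in Shtarkov's (1987) bound. By (2), any strategy has
$$\mathbb E\exp\Big(\big(\textstyle\sum_tg_{y_t}-\mathrm{Loss}\big)/\lambda\Big)\le1.$$
Together with (3), this gives $e^{R(lh,M)/\lambda}\ge\mathbb E\max_ie^{Z^{(i)}}$.

Given the outcomes, the events $\{Z^{(i)}>js\}$ are independent, and each has probability at most $1/M$ by Markov's inequality. Also $\mathbb E[e^{Z^{(i)}};Z^{(i)}>js]$ is the probability of that event under the experiment's joint law, which is at least $K^{-3l}$. Keeping only the cases in which exactly one event occurs, we obtain
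$$\mathbb E\max_ie^{Z^{(i)}}\ge M(1-1/M)^{M-1}K^{-3l}\ge e^{js-2}K^{-3l}.$$
As $M\le(N')^j$, Lemma 2 gives $R(lh,N')\ge\lambda\big(s-(3l\ln K+2)/j\big)$. Finally $j\ge lK\kappa/(2s)$, so
$$\frac{3l\ln K+2}{j}\le\frac{2s(3\ln K+2)}{K\kappa}\le\frac{s^2}{lK\kappa}+\frac{l(3\ln K+2)^2}{K\kappa}.$$
The last term is $O(l)$. ■

When the blocks carry too much information, we erase some of their words and follow the benchmark there. The choice of erased blocks carries information too, and the quantity $d$ below accounts for it.

**Lemma 8** *Let $Z_1,\dots,Z_k$ be independent copies of $Z$, with $k\ge2$. There is a finite set of labels $\gamma$ with a subprobability $\nu$, each label specifying a set $B\subseteq[k]$ and a number $d\ge0$. There is also a randomised rule that, given the $Z_b$, either selects a label or fails. With $W=d+\sum_{b\in B}Z_b$, they satisfy:*

*(i) $\Pr(\gamma\mid Z_1,\dots,Z_k)\le e^{d}\nu(\gamma)$, and a selected label has $W\le k\kappa$;*

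*(ii) the probability of failure is $O(1/\sqrt k)$;*

*(iii) with expectations restricted to success,*
$$\mathbb Ed=O(\sqrt k),\qquad\mathbb E(k-|B|)=O(\sqrt k),\qquad\mathbb E(k\zeta-W)_+^2=O(kK\kappa^2).$$

The proof is in Appendix A.

### 4.4 Completion of the Argument

**Theorem 9** *There is an absolute constant $C$ such that, for every $n$, every loss satisfying Condition B, and all $T\ge1$ and $N\ge2$,*
$$\boxed{R(T,N)\;\le\;T\,V\!\Big(\frac{\ln N}{T}\Big)\;\le\;\Big(1+\frac{C}{\sqrt{\min\{T,\ln N\}}}\Big)R(T,N).}$$

**Proof** The first inequality is Lemma 4. For the second, let $m=\min\{T,\ln N\}$, and suppose first that $m$ exceeds a large absolute constant.

Put $h=\lceil T/m\rceil$. Let $k$ be the largest integer with $k+l\le T/h$, where $l=\lceil\sqrt k\rceil$. Then $k$ is of order $m$, $T/h\le k+l+2$, and $\kappa=(\ln N)/(k+l)\ge1$. Moreover $N\ge9k^3e^{k\kappa}$.

Fix $\epsilon>0$. Lemma 3 with $r=\kappa/h$ gives $\lambda>0$ and a random $\lambda$-extremal experiment with $0\le\lambda(\kappa-\zeta)\le\epsilon$. (If the minimiser in (1) is zero, take $\lambda=\epsilon/\kappa$ and any $\lambda$-extremal experiment.)

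Generate $k$ independent blocks and apply Lemma 8. The resulting plan consists of the label and the words in $B$. It follows those words on $B$ and the benchmark elsewhere. Let $P(c\mid\omega)$ be its conditional law, restricted to success. Let $Q$ draw the label from $\nu$ and the signals independently from their weights.

Given $\omega$, the words are independent, and the word of block $b$ is $e^{Z_b}$ times as likely as it is under those weights. Summing over the erased words and using Lemma 8(i) gives $P\le e^WQ$. In particular, $\int W_-\,dP\le\int e^{-W}dP\le1$.

Apply Lemma 6 with $T_1=kh$ and $T_2=lh$. By (4), $G=\lambda(W-d)+D|B|$. Bound the second phase by Lemma 7 with $s=(k\zeta-W_+-\kappa)_+$. This choice satisfies
$$s\le(k\zeta-W)_+,\qquad W+s\ge k\zeta-W_--\kappa.$$
The integrand in Lemma 6 is therefore at least $k(\lambda\zeta+D)-\Xi$, where
$$\Xi=D(k-|B|)+\lambda\Big(d+W_-+\frac{(k\zeta-W)_+^2}{lK\kappa}+O(l\kappa)\Big)\ge0.$$
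By Lemma 8(iii), $\int\Xi\,dP=O(\sqrt k)(\lambda\kappa+D)$, because the factors $K$ cancel. The measure $P'\le P$ has mass $1-O(1/\sqrt k)$. Hence
$$R(T,N)\ge\big(k-O(\sqrt k)\big)(\lambda\kappa+D)-k\epsilon.$$
On the other hand,
$$(k+l+2)(\lambda\kappa+D)\ge\lambda\ln N+T\delta(\lambda)\ge TV(\ln N/T).$$
Letting $\epsilon\to0$ proves the theorem for large $m$.

In general $m\ge\ln2$. So there is an absolute integer $j$ such that the case just proved applies to $(jT,N^j)$ with a factor at most $2$. By Lemma 2,
$$jTV(\ln N/T)\le2R(jT,N^j)\le2j^2R(T,N).$$
Enlarging $C$ covers the remaining values of $m$. ■

### 4.5 The Second-Order Term

To improve on Lemma 4 we use the stochastic description of minimax regret due to Abernethy et al. (2009). A *stochastic adversary* chooses finite advice and a distribution $p_t$ as functions of the past outcomes, and draws $y_t\sim p_t$. We write $\mathbb E_t$ for expectation given everything before this draw.

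**Lemma 10** *We have $R(T,N)\le\sup\mathbb E[\sum_t\underline L(p_t)-\mathrm{Loss}^*]$, where the supremum is over stochastic adversaries. Moreover, if adapted variables $z_t$ satisfy $\mathbb E_te^{(z_t-x_{y_t})/\lambda}\le1$ for all $x\in\Gamma$, then*
$$\mathbb E\Big(\sum_tz_t-\lambda\ln N-\mathrm{Loss}^*\Big)_+\le\lambda.$$

**Proof** For cumulative expert losses $\Lambda\in\mathbb R^N$, set $f_T(\Lambda)=-\min_i\Lambda_i$ and
$$f_{t-1}(\Lambda)=\sup_{x^1,\dots,x^N,\,p}\Big[\underline L(p)+\sum_yp_yf_t\big(\Lambda+(x^i_y)_i\big)\Big].$$
These functions are finite. The vector with coordinates $f_{t-1}(\Lambda)-f_t(\Lambda+(x^i_y)_i)$ lies in $\Gamma$. Predicting it in each round gives regret $f_0(0)$, which is the stated supremum.

For the second claim, $\exp\big((\sum_tz_t-\Lambda_i)/\lambda\big)$ has mean at most one for each expert $i$. Average over $i$ and use $u_+\le e^u$. ■

Fix $r>0$. If $\lambda_-<\lambda_+$, then $\delta(\lambda)=V(r)-\lambda r$ on $[\lambda_-,\lambda_+]$. For $\lambda$ in the interior of this interval, the $\lambda$-extremal experiments are therefore exactly those with $J_H=r$ and $J_L=V(r)$. Let $\sigma^2$ be the infimum of $\operatorname{Var}\iota$ over these experiments. If $\lambda_-=\lambda_+$, set $\sigma=0$.

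**Theorem 11** *Suppose $\ell$ satisfies Condition B, and let $N=\lceil e^{rT}\rceil$. As $T\to\infty$,*
$$\boxed{R(T,N)=TV(r)-(\lambda_+-\lambda_-)\,\sigma\sqrt{\frac{T}{2\pi}}+o(\sqrt T).}$$

**Proof** *Lower bound.* Take any random experiment with at most two values, $\mathbb EJ_H\le r$ and $\mathbb EJ_L=V(r)$. Let $s^2$ be the variance of its information density. Fix $0<\epsilon<1/2$, and put $T_2=\lfloor\epsilon T\rfloor$ and $T_1=T-T_2$.

Draw the experiment, signal and outcome independently for each of the first $T_1$ rounds. The plan follows the signals, and the benchmark uses $x^p$, so $\mathbb EG=T_1V(r)$. Let $W$ be the total information density and $X=W-\mathbb EW$.

Restrict this law to $|X|\le rT_2/2$, which removes mass $O(1/T)$ by Chebyshev's inequality. Apply Lemma 6 with $k=T$ and $k\kappa=\ln N-\ln(9T^3)$. The integrand is $O(T)$, so all discarded mass costs $O(1)$. The logarithm of the number of experts left for the second phase is at least $rT_2-X-O(\ln T)$. By Theorem 9 and the local Lipschitz continuity of $V$, that phase contributes at least
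$$T_2V(r-X/T_2)-C'\sqrt{T_2}-O(\ln T),$$
where $C'$ does not depend on $\epsilon$.

Now $V(r-u)=V(r)-\max\{\lambda_-u,\lambda_+u\}+o(|u|)$, and $X/\sqrt T$ is centred and bounded in $L^2$. Therefore
$$R(T,N)\ge TV(r)-\tfrac12(\lambda_+-\lambda_-)\mathbb E|X|-C'\sqrt{\epsilon T}-o(\sqrt T).$$
The central limit theorem gives $\mathbb E|X|=s\sqrt{2T_1/\pi}+o(\sqrt T)$. Let $\epsilon\to0$ and, if $\lambda_-<\lambda_+$, let $s\to\sigma$.

*Upper bound.* By Lemma 4 we may assume $\sigma>0$. Fix $\lambda_-<\lambda_1<\lambda_2<\lambda_+$. For each $p$, let $g^j(p)$ satisfy (2) at $\lambda_j$. Taking $x$ constant in (2) shows that
$$0\le g^j_y(p)\le\max\underline L+\lambda_j\ln(1/p_y).\tag{5}$$

We claim that along any sequence of distributions with $\delta_p(\lambda_j)\to\delta(\lambda_j)$ for $j=1,2$,
$$\liminf\operatorname{Var}_p\big(g^2(p)-g^1(p)\big)\ge(\lambda_2-\lambda_1)^2\sigma^2.\tag{6}$$
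From any subsequence, extract one along which experiments with $n+1$ signals attaining $\delta_p(\lambda_1)$ converge. Their limit is $\lambda_1$-extremal, and hence also $\lambda_2$-extremal. Call its mean $p^*$. By (5), we may assume that both $g^j(p)$ converge on the support of $p^*$, and the other coordinates contribute nothing to their limiting moments. The limits $g^j$ satisfy (2) at $p^*$. By (3), $g^2_y-g^1_y=(\lambda_2-\lambda_1)\iota(a,y)$ almost surely, which proves (6).

Take an adversary within $1$ of the supremum in Lemma 10, and define
$$M_j=\sum_t\big(g^j_{y_t}(p_t)-p_t\cdot g^j(p_t)\big),\qquad D_j=\sum_t\big(\delta(\lambda_j)-\delta_{p_t}(\lambda_j)\big)\ge0.$$
Apply Lemma 10 with $z_t=g^j_{y_t}(p_t)$ for both values of $j$. Since $\lambda_jr+\delta(\lambda_j)=V(r)$, we obtain
$$R(T,N)\le TV(r)-\mathbb E\max_j(D_j+M_j)+O(1)\le TV(r)-\tfrac12\mathbb E|M_2-M_1|+O(1).\tag{7}$$
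The first inequality and Theorem 9 give $\mathbb ED_j=O(\sqrt T)$.

Fix $0<v<(\lambda_2-\lambda_1)^2\sigma^2$. By (6) and the bound on $\mathbb ED_j$, the sum of the conditional variances of the martingale $M_2-M_1$ reaches $vT$ with probability tending to one. Stop the martingale when this happens, or at time $T$, and divide it by $\sqrt T$. Its total conditional variance then tends to $v$ in probability. By (5), the unscaled increments have uniformly bounded conditional fourth moments, so Lindeberg's condition holds.

Under these two conditions, the martingale central limit theorem (Hall and Heyde, 1980, Section 3.2) gives convergence in law to $\mathcal N(0,v)$. Stopping cannot increase the expected absolute value, so
$$\mathbb E|M_2-M_1|\ge\sqrt{2vT/\pi}-o(\sqrt T).$$
Substitute this into (7). Then let $v$ increase to its bound, $\lambda_1\to\lambda_-$ and $\lambda_2\to\lambda_+$. ■

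## 5. Two Examples

### 5.1 Between Absolute Loss and Square Loss

Let $n=2$ and $\underline L(p)=1-|2p_1-1|^\alpha$, where $1\le\alpha\le2$. The endpoints correspond to twice the absolute loss and four times the square loss. The function
$$\phi(v)=\ln2-H\Big(\tfrac{1+\sqrt v}2,\tfrac{1-\sqrt v}2\Big)=\sum_{j\ge1}\frac{v^j}{2j(2j-1)}$$
is convex and increasing on $[0,1]$. Suppose $2q_a(1)-1$ has mean $u$ and variance $v$. Jensen's inequality gives
$$J_H\ge\phi(u^2+v)-\phi(u^2)\ge\phi(v),\qquad J_L\le(u^2+v)^{\alpha/2}-|u|^\alpha\le v^{\alpha/2}.$$
Equality holds for the two equally likely values $\pm\sqrt v$. Since $(\phi^{-1})^{\alpha/2}$ is concave, Lemma 3 yields $V(r)=\phi^{-1}(r)^{\alpha/2}$ for $r\le\ln2$. By Theorem 9,
$$R(T,N)\sim T^{1-\alpha/2}(2\ln N)^{\alpha/2}$$
whenever $N\to\infty$ and $\ln N=o(T)$. For $\alpha<2$, the mixability criterion says only that the loss is not mixable.

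### 5.2 A Loss Attaining the Error Term

**Theorem 12** *There are absolute constants $c,m_0>0$ such that, whenever $m=\min\{T,\ln N\}\ge m_0$, some loss satisfying Condition B has*
$$TV(\ln N/T)=\ln N,\qquad R(T,N)\le\Big(1-\frac c{\sqrt m}\Big)\ln N.$$

**Proof** Let $r=(\ln N)/T$, $M=\lceil e^{2r}\rceil$, $\kappa=\ln M$ and $\rho=r/\kappa$. Then $\max\{2r,\ln2\}\le\kappa\le2r+\ln2$, so $\rho\le1/2$ and $T\rho$ is of order $m$.

Use the outcomes $0,\dots,M$. For $v\in\mathbb R_+^M$, write $|v|=\sum_yv_y$ and $\Phi(v)=\sum_yv_y\ln(|v|/v_y)$. This function is concave and positively homogeneous, and $0\le\Phi(v)\le\kappa|v|$. Define
$$\underline L(p)=\max\{\Phi(v):0\le v_y\le p_y\text{ for }1\le y\le M,\ |v|\le\rho\}.$$
This is concave and continuous, with values in $[0,r]$. Consider the $M$ equally likely distributions that put mass $1-\rho$ on $0$ and mass $\rho$ on one other outcome. They form an experiment with $J_L=J_H=r$. Hence $V(r)=r$.

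Fix a stochastic adversary. In round $t$, let $v$ attain $\underline L(p_t)$. If the outcome is $y\ge1$, *mark* the round with probability $v_y/p_{t,y}$. Put $z_t=\ln(|v|/v_y)$ in a marked round and $z_t=0$ otherwise, so that $\mathbb E_tz_t=\underline L(p_t)$. We claim that
$$\mathbb E_te^{z_t-22x_{y_t}}\le1\qquad(x\in\Gamma).\tag{8}$$

Let $P$ be the conditional law of the outcome and mark, and let $Q\ll P$ have outcome marginal $q$. By the Gibbs variational formula, it suffices to show that $\mathbb E_Qz_t-\mathrm{KL}(Q\|P)\le22\underline L(q)$. Let $u$ be the vector of $Q$-masses of the marked outcomes. The unmarked outcomes contribute at least $|v|-|u|$ to the divergence, so
$$\mathbb E_Qz_t-\mathrm{KL}(Q\|P)\le\Phi(u)-\Big(|u|\ln\frac{|u|}{|v|}-|u|+|v|\Big).$$
The bracket is nonnegative. If $|u|\le22\rho$, then $u/22$ is feasible for $q$, so $\Phi(u)\le22\underline L(q)$. Otherwise $\rho<1/22$, which forces $r<1$ and $M\le8$. Then $|u|/|v|>eM$, so the bracket is at least $\kappa|u|\ge\Phi(u)$. This proves (8).

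Now put
$$\beta=\mathbb E\Big[\sum_t\big(r-\underline L(p_t)\big)+\mathrm{Loss}^*\Big],\qquad X=\sum_t\big(z_t-\underline L(p_t)\big),\qquad s=\kappa\sqrt{T\rho}.$$
Here $s$ is of order $(\ln N)/\sqrt m$. By Lemma 10, it remains to bound $\beta$ below by a constant multiple of $s$. We may assume $\beta\le Tr/2$. By (8) and Lemma 10, applied to $z_t/22$ with $\lambda=1/22$,
$$\mathbb E|X|=2\mathbb EX_+\le44\beta+2.\tag{9}$$

A round is marked with probability at most $\rho\le1/2$. By Cauchy–Schwarz, $z_t$ therefore has conditional variance at least $\underline L(p_t)^2/(2\rho)$. Since $\mathbb E\sum_t\underline L(p_t)\ge Tr/2$, this gives $\mathbb EX^2\ge s^2/8$.

Given a mark, $z_t$ exceeds $\kappa+a$ with probability at most $e^{-a}$. Thus, for $|\theta|\le1/(2\kappa)$,
$$\ln\mathbb E_te^{\theta(z_t-\mathbb E_tz_t)}\le\tfrac12\theta^2\,\mathbb E_t\big[z_t^2e^{|\theta|z_t}\big]=O(\rho\kappa^2\theta^2).$$
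For large $m$ we may take $\theta=\pm1/s$, and it follows that $\mathbb EX^4=O(s^4)$. Hölder's inequality now gives
$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge c's$$
for an absolute $c'>0$. As $s$ is large when $m$ is, (9) completes the proof. ■

This loss depends only on $r$. Taking $r=\ln2$ shows that the second term in Theorem 11 can be nonzero.

## 6. Discussion

Because $C$ does not depend on $n$, Theorem 9 extends to arbitrary outcome sets. Suppose $\mathcal V$ is compact and convex, and each $\ell_y$ is finite, convex and continuous. Let $V_F$ and $\delta_F$ belong to the restriction of $\ell$ to a finite set $F$ of outcomes. Then $V=\sup_FV_F$ is a directed supremum and hence concave. The lower bound on $R$ follows by restricting the adversary to $F$.

For the upper bound, suppose $V(r)$ is finite at $r=(\ln N)/T$, and let $\lambda$ be a supergradient there. Lemma 3 gives $\delta_F(\lambda')\le V(r)-\lambda r$ for all $F$ and all $\lambda'>\lambda$. By Lemma 4 and compactness of $\mathcal V$, a single prediction exceeds the mix loss by at most this amount on every outcome. The regret is therefore at most $\lambda'\ln N+T(V(r)-\lambda r)$, which tends to $TV(r)$ as $\lambda'\to\lambda$.

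Sharp leading constants were known for particular kinds of loss. Vovk (1998) proved that the coefficient of $\ln N$ for the aggregating algorithm is optimal among bounds valid at all horizons. Haussler et al. (1998) obtained asymptotically matching bounds for smooth mixable binary losses. Cesa-Bianchi et al. (1997) found the constant for absolute loss, and Orabona and Pál (2015) gave a non-asymptotic lower bound with that constant. Our use of random experts comes from this line of work. Theorem 9 gives one formula for all these cases, with an error bound that holds even if the loss changes with $T$ and $N$.

For general convex Lipschitz losses, Rakhlin and Sridharan (2015) bound the regret above and below using two different moduli of curvature. They cover infinite classes of experts, which we do not. Their bounds match in rate when the two moduli are comparable.

Weissman and Merhav (2003) related exponentially large sets of predictors for a given source to its distortion-rate function. Theorem 11 resembles the dispersion formulas of lossy source coding (Kostina and Verdú, 2012). In our setting, however, the adversary chooses both source and code adaptively, and the correction appears only at corners of $V$.

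Two limitations remain. For fixed $N$ or fixed $T$, Theorem 9 determines the regret only within a constant factor. Theorem 11 does not address the second-order term when $\ln N=o(T)$.

## 7. Conclusion

Convexity of $\underline L-\lambda\underline L_{\log}$ decides mixability, and the amount by which it fails decides the minimax regret. The worst-case relative error of this description has exact order $1/\sqrt{\min\{T,\ln N\}}$. For a fixed loss and exponentially many experts, the $\sqrt T$ correction is determined by the jump in the slope of $V$ and the least variance of the information density among optimal experiments.

## References

J. Abernethy, A. Agarwal, P. L. Bartlett and A. Rakhlin. A stochastic view of optimal regret through minimax duality. In *COLT*, 2009.

A. J. Cabrera Pacheco and R. C. Williamson. The geometry of mixability. arXiv:2302.11905, 2023.

N. Cesa-Bianchi, Y. Freund, D. Haussler, D. P. Helmbold, R. E. Schapire and M. K. Warmuth. How to use expert advice. *Journal of the ACM*, 44(3):427–485, 1997.

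A. Chernov, Y. Kalnishkan, F. Zhdanov and V. Vovk. Supermartingales in prediction with expert advice. *Theoretical Computer Science*, 411:2647–2669, 2010.

I. Csiszár. On an extremum problem of information theory. *Studia Scientiarum Mathematicarum Hungarica*, 9:57–71, 1974.

M. H. DeGroot. Uncertainty, information, and sequential experiments. *Annals of Mathematical Statistics*, 33:404–419, 1962.

T. van Erven, M. D. Reid and R. C. Williamson. Mixability is Bayes risk curvature relative to log loss. *Journal of Machine Learning Research*, 13:1639–1663, 2012.

P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan. The communication complexity of correlation. *IEEE Transactions on Information Theory*, 56(1):438–449, 2010.

D. Haussler, J. Kivinen and M. K. Warmuth. Sequential prediction of individual sequences under general loss functions. *IEEE Transactions on Information Theory*, 44(5):1906–1925, 1998.

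V. Kostina and S. Verdú. Fixed-length lossy compression in the finite blocklength regime. *IEEE Transactions on Information Theory*, 58(6):3309–3338, 2012.

Z. Mhammedi and R. C. Williamson. Constant regret, generalized mixability, and mirror descent. In *NeurIPS*, 2018.

A. No and T. Weissman. Universality of logarithmic loss in lossy compression. arXiv:1709.00134, 2017.

F. Orabona and D. Pál. Optimal non-asymptotic lower bound on the minimax regret of learning with expert advice. arXiv:1511.02176, 2015.

A. Rakhlin and K. Sridharan. Online nonparametric regression with general loss functions. arXiv:1501.06598, 2015.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

S. de Rooij, T. van Erven, P. D. Grünwald and W. M. Koolen. Follow the leader if you can, hedge if you must. *Journal of Machine Learning Research*, 15:1281–1316, 2014.

Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3), 1987.

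V. Vovk. A game of prediction with expert advice. *Journal of Computer and System Sciences*, 56(2):153–173, 1998.

T. Weissman and N. Merhav. On competitive prediction and its relation to rate-distortion theory. *IEEE Transactions on Information Theory*, 49(12), 2003.

## Appendix A. Proof of Lemma 8

From $\mathbb Ee^{-Z}\le1$ we get $\Pr(Z<-u)\le e^{-u}$, so $\mathbb EZ_-\le1$ and $\mathbb EZ_-^2\le2$. Hence $\mathbb EZ_+\le2\kappa$ and $\pi_j\le2^{1-j}$. For $j>J$ we also have $\pi_j<8^{-j}$. It follows that
$$\sum_j\pi_j^{1/4}=O(1),\qquad\sum_j2^j\sqrt{\pi_j}=O(\sqrt K),\qquad\mathbb EZ^2=O(K\kappa^2).\tag{10}$$
Below, $j$ ranges over the finitely many indices with $\pi_j>0$.

**Erasing large values.** Say that block $b$ has level $j$ if $2^j\kappa<Z_b\le2^{j+1}\kappa$. Let $n_j$ be the number of such blocks and $S_j$ the sum of their values. Independently for each $j$, erase a uniformly chosen set of
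$$k_j=\min\Big\{n_j,\Big\lceil\frac{(S_j-\mathbb ES_j)_+}{2^j\kappa}\Big\rceil\Big\}$$
of them. The remaining sum at level $j$ is at most $\mathbb ES_j$. Since $\operatorname{Var}S_j\le k\pi_j4^{j+1}\kappa^2$ and $\Pr(n_j>0)\le k\pi_j$,
$$(\mathbb Ek_j^2)^{1/2}\le3\sqrt{k\pi_j}.\tag{11}$$
Define
$$d=\ln(2k^2)+\sum_jk_j\ln(4e/\pi_j^2).$$
By (10) and (11), both $\mathbb Ed$ and $\mathbb E\sum_jk_j$ are $O(\sqrt k)$.

**Erasing an interval.** Let $S$ be the sum of those $Z_b$ that are at most $\kappa$, and put $X=d+|S-\mathbb ES|$. Since $\operatorname{Var}S\le k(\kappa^2+2)$, we have $\mathbb EX=O(\kappa\sqrt k)$. The rule fails if $X>k\kappa/2$, so Markov's inequality gives (ii).

Otherwise, let $Z'_b$ be zero on the blocks erased so far and $Z_b$ elsewhere. The excess
$$E=d+\sum_bZ'_b-k\kappa$$
is at most $X$. If $E\le0$, erase nothing more.

If $E>0$, then $\sum_bZ'_b\ge k\kappa/2$. By averaging, some cyclic interval of length $\lceil2X/\kappa\rceil\le k$ has $Z'$-sum at least $X$. Erase a shortest cyclic interval whose $Z'$-sum is at least $E$. By minimality, that sum is at most $E+\max_b(Z_b)_+$.

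Let $B$ be the set of blocks that remain. In both cases $W\le k\kappa$, and
$$\mathbb E(k-|B|)\le\mathbb E\Big[\sum_jk_j+1+2X/\kappa\Big]=O(\sqrt k).$$
In both cases we also have
$$(k\zeta-W)_+\le\Big|k\zeta-\sum_bZ_b\Big|+\sum_j2^{j+1}\kappa k_j+\max_b(Z_b)_+.$$
By (10) and (11), each of these three terms has $L^2$ norm $O(\kappa\sqrt{kK})$. This proves (iii).

**The labels.** A label lists the erased set at each level, together with the interval, which may be empty. There are at most $k^2$ cyclic intervals, so
$$\nu(\gamma)=\frac1{k^2}\prod_j\Big(1-\frac{\pi_j}2\Big)\Big(\frac{\pi_j}2\Big)^{k_j}\binom{k}{k_j}^{-1}$$
is a subprobability.

If $k_j>0$, then $S_j>\mathbb ES_j$, which implies $n_j>k\pi_j/2$. Using $(a/i)^i\le\binom ai\le(ea/i)^i$, every label that can be selected satisfies
$$\Pr(\gamma\mid Z_1,\dots,Z_k)\le\prod_j\binom{n_j}{k_j}^{-1}\le\prod_j\Big(\frac{2e}{\pi_j}\Big)^{k_j}\binom k{k_j}^{-1}\le e^d\nu(\gamma).$$
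The last step uses $\prod_j(1-\pi_j/2)\ge1/2$. This proves (i). ■
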